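\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}

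\title{Global convergence and sign traps of the ECM algorithm\\ in contaminated normal and Heckman selection models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heckman selection model with contaminated normal errors is fitted by an ECM algorithm, which is recommended because it seems to depend little on its starting values. This paper shows that contamination and selection behave in opposite ways in this respect. Without selection, the population ECM algorithm converges to the truth from every starting value with distinct scales. This holds in any dimension and for any number of contamination levels, with regression coefficients, covariance matrix, proportions and scales all unknown. When the number of levels is correct, the sample algorithm converges to the efficient estimator, although the likelihood is unbounded. With selection, the algorithm can be trapped at the wrong sign of the selection bias. For the classical Heckman model under weak selection, we find the sharp instrument strength above which the truth is the only stationary point and below which a trap exists. At every nonzero strength of selection, a trap exists in saturated designs with unequal response rates and no exclusion restriction, and none exists with normal covariates. Traps also occur in the contaminated selection model.
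\end{abstract}

\noindent\textbf{Keywords:} EM-type algorithms; Exclusion restriction; Global convergence; Heckman selection model; Multivariate contaminated normal.

\section{Introduction}

When an outcome is recorded only for units that pass a selection rule, the usual correction is the model of \citet{heckman}, with bivariate normal errors (SLn). Its sensitivity to heavy tails has led to a Student's-$t$ version \citep{mg,lpd}. More recently, \citet{lim} proposed the selection-contaminated normal (SLcn) model. Its errors follow the contaminated normal (CN) distribution of \citet{tukey}, a standard tool for accommodating and flagging atypical points \citep{little,pm}.

\citet{lim} use an expectation conditional maximization (ECM) algorithm \citep{mr}. One of their reasons is that direct maximization needs good starting values, whereas EM-type algorithms appear not to. General theory gives only convergence to stationary points \citep{wu} or convergence from a neighborhood of the truth \citep{bwy}, and both ingredients of the SLcn model give cause for doubt. Once inliers are allowed, the CN sample likelihood is unbounded. The SLn log-likelihood is concave, in suitable coordinates, when the error correlation $\rho$ is fixed, but it can have several local maxima in a given sample \citep{olsen}.

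Global results are known for some location mixtures with known variance. \citet{xhm} and \citet{dtz} treat two balanced normal components, and \citet{jin} find spurious maxima with three components of fixed weight. The closest work is the recent preprint \citet{free}, which proves global convergence of population EM for univariate normal location mixtures with estimated weights, from any distinct initial means; see also \citet{cd} on exponential mixtures. We know of no global result for a multivariate normal mixture in which weights, location and covariance matrices are all estimated. For the SLn model, \citet{lc} and \citet{rcbr} analyze the singular information that can occur at $\rho=0$, including the weak determination of the sign of $\rho$, and \citet{song} obtains minimax rates under weak selection. These works concern rates and limit distributions. Our question concerns the stationary points on the whole parameter space.

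In this article we prove three groups of results.
\begin{enumerate}
\item Contamination alone creates no spurious local maximum of the population likelihood, and ECM finds the truth from every start with distinct scales (Theorems~\ref{t:pop} and~\ref{t:sample}).
\item Under weak selection, the truth is the only stationary point of the SLn likelihood if $\rho^2$ is below $4J_1/J_2$, and there is a local maximum of the wrong sign if $\rho^2$ is above it. Here $J_1$ and $J_2$ are explicit features of the design (Theorem~\ref{t:threshold}). For saturated designs and for normal covariates, we decide whether such a maximum exists for every value of $\rho$ (Theorem~\ref{t:all}).
\item The ECM algorithm of a correctly specified SLcn model can keep the wrong sign of $\rho$ forever (Theorem~\ref{t:slcn}).
\end{enumerate}

One step in the proof of Theorem~\ref{t:pop} counts sign changes. This device is classical for one-parameter mixtures \citep{lr}, and its conclusion is the counterpart for scales of the result of \citet{free}. The new work is to control the unknown center and shape, and the components whose scales run to zero or infinity. Our reflection argument is in the spirit of \citet{anderson}. The selection results rest on a Stein-type identity that holds at every stationary point; Stein's lemma is used for a related purpose, with a single normal as the truth, by \citet{xfd}.

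Section~\ref{s:back} collects notation and known facts. Sections~\ref{s:cn}, \ref{s:sln} and~\ref{s:slcn} treat the CN, SLn and SLcn models in turn, and Section~\ref{s:con} concludes. The longer proofs are in the Appendices.

\section{Background}\label{s:back}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $a_\pm=\max(\pm a,0)$, and $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c$ and $C$ may change from line to line. The inverse Mills ratio is $\lambda=\phi/\Phi$, and $\delta(a)=-\lambda'(a)=\lambda(a)\{a+\lambda(a)\}$. We use that $\lambda(a)>a_-$, $0<\delta<1$ and $\lambda''>0$ \citep{sampford}.

\subsection{The population ECM algorithm}

A star marks true values, and $\E$ is expectation under the true law. The population log-likelihood $\ell(\btheta)$ is the expected log-likelihood of one unit, so $\ell(\btheta^*)-\ell(\btheta)$ is a Kullback--Leibler (KL) divergence. Let $Q(\btheta'\mid\btheta)$ be the expected complete-data log-likelihood from the E-step, with sample averages replaced by $\E$. Then
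\begin{equation}\label{e:ascent}
\ell(\btheta')-\ell(\btheta)\ge Q(\btheta'\mid\btheta)-Q(\btheta\mid\btheta),
\end{equation}
and both sides have the same gradient at $\btheta'=\btheta$. An ECM iteration maximizes $Q(\cdot\mid\btheta)$ over blocks of parameters in turn, holding the others at their latest values.

\subsection{Two rules of signs}

The following facts are in \citet[Part V, Chapter 1]{ps}. Zeros are counted with multiplicity.

\begin{proposition}\label{p:signs}
A nonzero sum $\sum_i a_ie^{b_ir}$ with $b_1<b_2<\cdots$ has no more real zeros than the sequence $(a_i)$ has sign changes. For a nonzero continuous $h$ on $(0,\infty)$, the transform $\int_0^\infty h(r)e^{-ur}dr$ has no more zeros in the interior of its interval of convergence than $h$ has sign changes.
\end{proposition}

\section{The multivariate contaminated normal model}\label{s:cn}

\subsection{The model and its ECM algorithm}

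Let $\x$ be a bounded covariate vector with $\E[\x\x^\top]$ nonsingular, and consider
\begin{equation}\label{e:cn}
\Y\mid\x\sim\sum_{j=1}^K\pi_j\,\N_d(\B^\top\x,s_j\bSigma),\qquad \pi_j>0,\quad s_j>0,\quad\det\bSigma=1 .
\end{equation}
The CN model is the case $K=2$. If $s_1<s_2$, its usual parameters are $\nu_1=\pi_2$ and $\nu_2=s_1/s_2$. We do not restrict $\nu_1$, so both outliers and inliers are covered. Write $H=\sum_j\pi_j\delta_{s_j}$ for the mixing distribution. We assume that \eqref{e:cn} holds with an $H^*$ that has $K^*\le K$ atoms.

Put $\e=\Y-\B^\top\x$, $r=\e^\top\bSigma^{-1}\e$, $f_s(r)=(2\pi s)^{-d/2}e^{-r/(2s)}$ and $p(r)=\int f_s(r)\,dH(s)$.

\paragraph{E-step:} Compute the posterior probabilities $z_j=\pi_jf_{s_j}(r)/p(r)$.

\paragraph{CM-step 1:} Set $\pi_j^+=\E[z_j]$ and $\tilde s_j=\E[z_jr]/(d\,\pi_j^+)$.

\paragraph{CM-step 2:} With $U=\sum_jz_j/\tilde s_j$, set
\[
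\B^+=\E[U\x\x^\top]^{-1}\E[U\x\Y^\top],\qquad
\bS=\E\big[U(\Y-\B^{+\top}\x)(\Y-\B^{+\top}\x)^\top\big].
\]
Restore the normalization by $\zeta=(\det\bS)^{1/d}$, $\bSigma^+=\bS/\zeta$ and $s_j^+=\zeta\tilde s_j$.

\medskip
For $K=2$, the first CM-step updates the overall size of the covariance matrix together with $\nu_2$. This differs from the scheme of \citet{lim}, which updates $\nu_2$ alone and truncates it at $1$. Our version preserves the order of the scales and needs no truncation.

\subsection{Global convergence}

\begin{theorem}\label{t:pop}
In model \eqref{e:cn}, for all $d\ge1$ and $K\ge K^*$, the following hold.
\begin{enumerate}
\item[(i)] Every stationary point of $\ell$ has $\B=\B^*$ and $\bSigma=\bSigma^*$. If it has $H\ne H^*$, then $H$ has fewer than $K^*$ atoms and the Hessian of $\ell$ has a positive eigenvalue. Thus every local maximum is global.
\item[(ii)] From every starting value with pairwise distinct scales, the population ECM iterates satisfy $\B_t\to\B^*$, $\bSigma_t\to\bSigma^*$ and $H_t\to H^*$ weakly.
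\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

Equal scales remain equal, so the condition in (ii) is also necessary when $K=K^*$. For the CN model it says only that the initial $\nu_2$ is not $1$.

For $K\ge2$ the sample likelihood is unbounded: one can fit an observation exactly and let $s_1\to0$. The next result shows that in large samples the algorithm avoids these singularities without any constraint or penalty. Let $\Theta$ be the set of parameters with $s_1<\cdots<s_K$.

\begin{theorem}\label{t:sample}
Let $K=K^*$ and let the data be $n$ independent copies of $(\x,\Y)$. The Fisher information $\mathcal I$ at $\btheta^*\in\Theta$ is nonsingular, and the likelihood equations have roots $\widehat\btheta_n$ with $\sqrt n(\widehat\btheta_n-\btheta^*)\to\N(\mathbf 0,\mathcal I^{-1})$ in distribution. For every compact $\Theta_0\subset\Theta$ there are $C$ and $q<1$ such that, almost surely for all large $n$, the sample ECM iterates from every start in $\Theta_0$ satisfy
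\[
|\btheta_t-\widehat\btheta_n|\le Cq^t\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

In particular, the fitted probabilities $z_j$, on which the automatic detection of inliers and outliers is based, are the same for all these starts.

\section{Classical Heckman sample selection model}\label{s:sln}

\subsection{The likelihood function}

Let $Y=\x^\top\bbeta+\epsilon_1$ be observed when $Y_2=\w^\top\bgamma+\epsilon_2>0$. The errors are bivariate normal and independent of the covariates, with variances $\sigma^2$ and $1$ and correlation $\rho\in(-1,1)$. Both $\x$ and $\w$ contain an intercept and have nonsingular second moments. They are bounded, except in Theorem~\ref{t:all}(iii). Put
\[
g=\w^\top\bgamma,\quad u=\frac{Y-\x^\top\bbeta}{\sigma},\quad\kappa=(1-\rho^2)^{-1/2},\quad b=\rho\kappa,\quad a=\kappa g+bu .
\]
Write $\E_1[F]=\E[F\,1\{Y_2>0\}]$ and $\E_0[F]=\E[F\,1\{Y_2\le0\}]$. Then
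\begin{equation}\label{e:lik}
\ell(\btheta)=\E_1\big[\ln\{\sigma^{-1}\phi(u)\Phi(a)\}\big]+\E_0[\ln\Phi(-g)].
\end{equation}

As in \citet{lpd} and \citet{lim}, the blocks of the ECM algorithm are $(\bbeta,\bgamma)$, $\tau=\rho\sigma$ and $\omega^2=\sigma^2(1-\rho^2)$. The SLcn model has the further blocks $\nu_1$ and $\nu_2$. We call a nonempty open set of starting values a \emph{sign trap} if every iterate from it has $\rho\rho^*<0$.

\begin{proposition}\label{p:path}
In the SLn and SLcn models, the ECM iterates stay in the path component of $\{\ell\ge\ell(\btheta_0)\}$ that contains the starting value $\btheta_0$.
\end{proposition}
\begin{proof}
$Q$ is concave in each of $(\bbeta,\bgamma)$, $\tau$, $\omega^{-2}$, $\nu_1$ and $\nu_2$. It is therefore nondecreasing along the segment from the old to the new value of a block. Apply \eqref{e:ascent} along these segments.
\end{proof}

The main tool concerns $\psi=\{u-b\lambda(a)\}/\sigma$, the negative logarithmic derivative in $Y$ of the density of an observed outcome.

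\begin{proposition}\label{p:orth}
At every stationary point of \eqref{e:lik}, $\psi-\psi^*$ is orthogonal under $\E_1$ to $\x$, to $Y$ and to $\psi$.
\end{proposition}
\begin{proof}
The function $f(y)=\sigma^{-1}\phi(u)\Phi(a)$ is the density of $\x^\top\bbeta+\tau\epsilon_2+\omega Z$ on the event $\{\epsilon_2>-g\}$, where $Z$ is an independent standard normal variable. With $\bgamma$ fixed, we may shift this variable by a linear function of $\x$, rescale it, or change $\omega^2$. These operations stay within the model and leave the second term of \eqref{e:lik} unchanged. Since $\partial f/\partial\omega^2=f''/2$, their scores are $\psi\x$, $\psi Y-1$ and $(\psi^2-\partial_y\psi)/2$. Stationarity thus gives $\E_1[\psi F]=\E_1[\partial_yF]$ for $F=\x,Y,\psi$. Integration by parts gives $\E_1[\psi^*F]=\E_1[\partial_yF]$.
\end{proof}

\subsection{Stationary points and sign traps}

Given the covariates, an observed outcome has mean and variance
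\begin{equation}\label{e:mv}
\mu=\x^\top\bbeta+\tau\lambda(g),\qquad v=\sigma^2-\tau^2\delta(g).
\end{equation}
Define
\[
J_1=\min_{\boldsymbol c}\E_1\big[\{\lambda(g^*)-\x^\top\boldsymbol c\}^2\big],\qquad
J_2=\min_{c}\E_1\big[\{\delta(g^*)-c\}^2\big].
\]
The quantity $J_1$ is the residual variation of the inverse Mills ratio in Heckman's second step. It measures the strength of the instrument, whether that comes from an excluded variable or from nonlinearity. The quantity $J_2$ measures the heteroscedasticity induced by selection. By \eqref{e:mv}, heteroscedasticity is informative about $|\tau|$ but not about its sign.

Let $\mathcal D(L)$ be the class of designs in which $|\x|,|\w|,|\bgamma^*|\le L$, and in which $\mathrm{Var}(g^*)$ and all eigenvalues of $\E[\x\x^\top]$ and $\E[\w\w^\top]$ are at least $1/L$.

\begin{theorem}\label{t:threshold}
For every $L$ and $\varepsilon\in(0,1)$ there is $\rho_0>0$ such that the following hold for all designs in $\mathcal D(L)$ and all $|\rho^*|\le\rho_0$.
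\begin{enumerate}
\item[(i)] If $\rho^{*2}J_2\le(4-\varepsilon)J_1$, then $\btheta^*$ is the only stationary point of $\ell$, and ECM converges to it from every starting value.
\item[(ii)] If $\rho^{*2}J_2>(4+\varepsilon)J_1$, then $\ell$ has a local maximum with $\rho\rho^*<0$, and there is a sign trap.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

Only the true correlation is assumed small; the fitted parameters range over the whole space. The next theorem places no bound on $|\rho^*|$.

\begin{theorem}\label{t:all}
In the SLn model the following hold.
\begin{enumerate}
\item[(i)] If $\rho^*=0$, then for every design $\btheta^*$ is the only stationary point, and ECM converges to it from every starting value.
\item[(ii)] If $J_1=0<J_2$, then for every $\rho^*\ne0$ there is a local maximum with $\rho\rho^*<0$, and there is a sign trap.
\item[(iii)] Let $\x=(1,\X)$ and $\w=(1,\X,\Z)$, where $(\X,\Z)$ is normal and $\Z$ may be absent. If $g^*$ is not constant and $\rho^*\ne0$, then every stationary point has $\rho\rho^*>0$. From every starting value, all but finitely many ECM iterates have the correct sign.
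\end{enumerate}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

Part (ii) applies whenever $\x=\w$ codes a categorical variable and the response rates of the categories are not all equal. A two-arm trial with differential attrition is the simplest example. If we add to such a design an independent bounded instrument with a small coefficient $\gamma_Z^*$, then $J_1$ is of order $\gamma_Z^{*2}$. Under weak selection, Theorem~\ref{t:threshold} shows that the trap disappears only when $|\gamma_Z^*|$ exceeds a multiple of $|\rho^*|$.

Each trap constructed for these two theorems lies in a compact set on whose boundary $\ell$ is smaller than at some interior point. By the uniform law of large numbers, the sample algorithm is therefore trapped as well, almost surely for all large $n$.

\section{The Heckman selection-contaminated normal model}\label{s:slcn}

In the SLcn model the errors have distribution $\nu_1\N_2(\mathbf 0,\nu_2^{-1}\boldsymbol\Omega)+(1-\nu_1)\N_2(\mathbf 0,\boldsymbol\Omega)$, where $\boldsymbol\Omega$ is the covariance matrix of the SLn errors. The model is identifiable \citep{mdg,lim}. Its observed outcomes are heteroscedastic even at $\rho=0$, because the two components are selected at different rates. One might hope that the extra parameters open an ascending path from one sign of $\rho$ to the other. They need not.

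\begin{theorem}\label{t:slcn}
Let $\x=\w=(1,X)$ with $X$ uniform on $\{0,1\}$, let $g^*$ take two distinct positive values, and fix $\nu_2^*\in(0,1)$. There is $c_0>0$ such that the population ECM algorithm of the correctly specified SLcn model has a sign trap whenever $0<|\rho^*|\le c_0$ and $0<\nu_1^*\le c_0\rho^{*2}$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\section{Conclusions}\label{s:con}

For the contaminated normal model, insensitivity of ECM to its starting values holds in every dimension and for every number of levels. Under selection it depends on the design. Heteroscedasticity pulls the fit toward both signs of $\rho$, and the information in the conditional mean must be strong enough to remove the wrong one. With categorical covariates and weak instruments, the algorithm should be run from both signs.

Two questions remain open. We have not proved that the SLn likelihood has only one stationary point of the correct sign under strong selection, even with normal covariates. For the SLcn model we have shown that global convergence can fail, but we have no sufficient condition for it to hold.

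\section*{Appendix A}

The algorithm is equivariant, so we take $\B^*=\mathbf 0$ and $\bSigma^*=\bI$. Then $\Y$ has density $p^*(|\Y|^2)$, where $p^*=\int f_s\,dH^*$. Define
\[
D(s)=\E\Big[\frac{f_s(r)}{p(r)}\Big],\qquad
M(s)=\frac{\E[rf_s(r)/p(r)]}{d\,D(s)}=s+\frac{2s^2D'(s)}{d\,D(s)} .
\]
These are finite and smooth on an open interval that starts at $0$ and contains $\supp H$. On it $M$ is strictly increasing, since it is the mean of $r/d$ in an exponential family with natural parameter $-1/(2s)$. The first CM-step is $\pi_j^+=\pi_jD(s_j)$, $\tilde s_j=M(s_j)$. Hence distinct scales stay distinct and keep their order.

The equation $\nabla\ell=\mathbf 0$ depends only on $(\B,\bSigma,H)$. With $U=\sum_jz_j/s_j$, it reads
\begin{equation}\label{e:stat}
D=1\text{ and }D'=0\text{ on }\supp H,\qquad\E[U\x\e^\top]=\mathbf 0,\qquad\E[U\e\e^\top]=\bSigma .
\end{equation}
Put $\m=\B^\top\x$. For any bounded positive function $U$ of $r$, the reflection $\e\mapsto-\e$ gives
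\begin{equation}\label{e:refl}
-\tr\big(\B^\top\E[U\x\e^\top]\big)=\frac12\,\E\int U\,(\m^\top\e)\big\{p^*(|\e-\m|^2)-p^*(|\e+\m|^2)\big\}\,d\e .
\end{equation}
The integrand is positive wherever $\m^\top\e\ne0$, because $p^*$ is strictly decreasing.

\begin{lemma}\label{l:stat}
If \eqref{e:stat} holds, then $\B=\mathbf 0$ and $\bSigma=\bI$. If also $H\ne H^*$, then:
\begin{enumerate}
\item[(a)] $H$ has fewer than $K^*$ atoms, all strictly between the extreme atoms of $H^*$;
\item[(b)] $p^*(0)>p(0)$;
\item[(c)] $1<D\le\infty$ off $\supp H$, while $D''>0$ and $M'>1$ on $\supp H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{e:refl} gives $\B=\mathbf 0$. Rotate so that $\bSigma=\mathrm{diag}(l_1,\dots,l_d)$. The vector $\boldsymbol y=\bSigma^{-1/2}\e$ has density $p^*(\sum_il_iy_i^2)$, and $U$ depends only on $|\boldsymbol y|$. If $l_1>l_2$, exchanging $y_1$ and $y_2$ shows that $\E[U(y_1^2-y_2^2)]<0$, contrary to \eqref{e:stat}. So all eigenvalues are equal, and $\bSigma=\bI$.

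Let $H\ne H^*$ have $k$ atoms. The signed measure $H^*-H$ has at most $k$ negative atoms, hence at most $2k$ sign changes. By Proposition~\ref{p:signs}, the exponential sum $p^*-p$ has at most that many real zeros. Moreover,
\[
D(s)-1=c\,s^{-d/2}\int_0^\infty\frac{p^*(r)-p(r)}{p(r)}\,r^{d/2-1}e^{-r/(2s)}\,dr
\]
has at least $2k$ zeros by \eqref{e:stat}. By Proposition~\ref{p:signs} again, all these counts equal $2k$.

Thus every atom of $H$ is a negative atom of $H^*-H$ with a positive neighbor on each side, which proves (a). All zeros of $p^*-p$ lie in $(0,\infty)$. As $r\to-\infty$ the smallest scale dominates, and its coefficient is positive. This proves (b).

Finally, the zeros of $D-1$ are the atoms of $H$, and each is exactly double. So $D-1$ does not change sign, and it is positive near $0$ because $D(0+)=p^*(0)/p(0)$. The ratio $p^*/p$ is asymptotic to a growing exponential, so $D=\infty$ outside the open interval of convergence. At an atom, $M'=1+2s^2D''/d$. This proves (c).
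\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:pop}(i).}
If $H\ne H^*$, Lemma~\ref{l:stat}(a) gives $s_i=s_j$ for some $i\ne j$. Replace these scales by $s_i+\pi_j\epsilon$ and $s_j-\pi_i\epsilon$. The first derivative of $p$ in $\epsilon$ vanishes at $0$, so the second derivative of $\ell$ is $\pi_i\pi_j(\pi_i+\pi_j)D''(s_i)>0$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:pop}(ii).}
Constants may depend on the starting value but not on $t$, which we often omit.

\emph{Step 1: bounds along the iterates.}
Put $\bN=\E[U\x\x^\top]$ and $\bDelta=\B^+-\B$. Then $\E[Ur]=d$ and $\E[U\e\e^\top]=\bS+\bDelta^\top\bN\bDelta$. The two CM-steps raise $Q$ by
\begin{align}
G_1&=\sum_j\pi_j^+\ln\frac{\pi_j^+}{\pi_j}+\frac d2\sum_j\pi_j^+\Big(\frac{\tilde s_j}{s_j}-1-\ln\frac{\tilde s_j}{s_j}\Big),\label{e:g1}\\
G_2&=-\frac d2\ln\zeta=\frac12\tr(\bSigma^{-1}\bDelta^\top\bN\bDelta)+\frac12\big\{\tr(\bSigma^{-1}\bS)-d-\ln\det(\bSigma^{-1}\bS)\big\}.\label{e:g2}
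\end{align}
By \eqref{e:ascent} these gains are summable over $t$. In particular $\zeta_t\le1$ and $\prod_t\zeta_t>0$.

The pairs $(\B_t,\bSigma_t)$ stay in a compact set. Indeed, the overlap $\int\min(f,f')$ of a normal density with a fixed density tends to zero if its mean diverges or an eigenvalue of its covariance matrix tends to $0$ or $\infty$. If $(\B_t,\bSigma_t)$ were unbounded, this would happen along a subsequence to all $K$ components, for a set of $\x$ of positive probability. The overlap is at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{tsy}, so Fatou's lemma would give $\ell\to-\infty$.

Consequently $\Pr(r\le y)\le Cy^{d/2}$ and $\E[e^{r/C}]\le C$. By Markov's inequality,
\begin{equation}\label{e:markov}
\E[z_j1\{r\le2d\tilde s_j\}]\ge\pi_j^+/2,
\end{equation}
and by Jensen's inequality $e^{d\tilde s_j/C}\le C/\pi_j^+$. Thus all iterates satisfy
\begin{equation}\label{e:tight}
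\pi_j\le Cs_j^{d/2},\qquad\pi_j\le Ce^{-s_j/C}.
\end{equation}

The density of $r$ is $r^{d/2-1}$ times a positive mixture, over $\x$, unit vectors $\boldsymbol n$ and atoms $s^*$ of $H^*$, of
\[
\exp\{-(r\,\boldsymbol n^\top\bSigma\boldsymbol n+|\m|^2)/(2s^*)\}\cosh(\sqrt r\,\m^\top\bSigma^{1/2}\boldsymbol n/s^*).
\]
For a suitable $C_1$, this mixture times $e^{C_1r/2}$ is nondecreasing, and so is $1/p$. Hence $d\,M(s)$ is the mean of a gamma law with shape $d/2$ and rate $(1/s+C_1)/2$, reweighted by a nondecreasing function. Therefore
\begin{equation}\label{e:slow}
1/M(s)\le1/s+C_1 .
\end{equation}
Since $\prod_t\zeta_t>0$, it follows that $\bar U_t:=\E[U]\le\max_j1/\tilde s_j\le C(t+1)$.

\emph{Step 2: the center converges.}
We have $\sum_j\pi_j^+\tilde s_j=\E[r]/d\le C_2$. The indices with $\tilde s_j\le2C_2$ carry at least half of the weights $\pi_j^+$, and at least half of $\bar U=\sum_j\pi_j^+/\tilde s_j$. In particular $\bar U\ge c$. Let $A=\{\e:r\le4dC_2\}$. For these indices, \eqref{e:markov} gives $\int_Az_j\,d\e\ge c\pi_j^+$. The density of $\e$ given $\x$ is bounded below on $A$, so $\E[U\mid\x]\ge c\bar U$. Thus the eigenvalues of $\bN$ lie between $c\bar U$ and $C\bar U$. The sum of these $z_j$ is at most $1$ and has integral at least $c$ over $A$, so also $\int_AUr\,d\e\ge c$.

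On $A$ the integrand of \eqref{e:refl} is at least $cU(\m^\top\e)^2$. Hence \eqref{e:refl} is at least $c|\B|^2$. Since $\E[U\x\e^\top]=\bN\bDelta$, we get $\bar U|\bDelta|\ge c|\B|$. By \eqref{e:g2}, $\sum_t\bar U_t|\bDelta_t|^2<\infty$, and therefore
\[
\sum_t|\bDelta_t|^2<\infty,\qquad\sum_t|\B_t||\bDelta_t|<\infty,\qquad\sum_t\frac{|\B_t|^2}{t+1}<\infty .
\]
The first two sums show that $|\B_t|^2$ converges. The third shows that its limit is $0$.

\emph{Step 3: limit points are stationary.}
Take a subsequence along which $\bSigma_t$, the weights and the scales converge, the scales in $[0,\infty]$. By \eqref{e:tight}, components with positive limiting weight have limiting scales in $(0,\infty)$. They define a weak limit $H$ of $H_t$. The functions $p_t(r)$ converge to $p_H(r)=\int f_s(r)\,dH$ for $r>0$, and $ce^{-Cr}\le p_t(r)\le C$. So $\ell(\btheta_t)$ converges to the log-likelihood of the limit.

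Since $G_1\to0$, we have $\pi_j^+-\pi_j\to0$ for all $j$, and $\tilde s_j/s_j\to1$ if the limiting weight is positive. Since $G_2\to0$, we have $\E[U\e\e^\top]-\bSigma_t\to\mathbf 0$. Component $j$ contributes a matrix of norm at most $C\pi_j^+$ to this expectation. Dominated convergence now gives \eqref{e:stat} for the limit. It also gives $M_t\to M_H$ and $M_t'\to M_H'$ uniformly near each atom of $H$, because there $f_s/p_t\le Ce^{\epsilon r}$ with $\epsilon$ small.

By Lemma~\ref{l:stat}, $\bSigma_t\to\bI$. The set $\mathcal H$ of limit points of $H_t$ is compact, the weak distance from $H_t$ to $H_{t+1}$ tends to zero, and $\ell$ is constant on $\mathcal H$. If $H^*\in\mathcal H$, then every $H\in\mathcal H$ has $p_H=p^*$, so $\mathcal H=\{H^*\}$ and we are done. Suppose from now on that $H^*\notin\mathcal H$. Then Lemma~\ref{l:stat}(a)--(c) applies to every $H\in\mathcal H$.

\emph{Step 4: some component stays away from the limiting atoms.}
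The map $H\mapsto\supp H$ is continuous on $\mathcal H$ in the Hausdorff distance. Indeed, if $H_n\to H$, every atom of $H$ is a limit of atoms of $H_n$. Conversely, a limit $s$ of such atoms has $D_H(s)\le1$ by Fatou's lemma, so $s\in\supp H$ by (c).

Let $A_t$ be the set of logarithms of the atoms of a member of $\mathcal H$ nearest to $H_t$, and put $F_t(y)=\ln M_t(e^y)$. By Step 3 and compactness, there is $\epsilon_0>0$ such that, as $t\to\infty$:
\begin{itemize}
\item the Hausdorff distance from $A_t$ to $A_{t+1}$ tends to zero;
\item $F_t(y)-y\to0$ uniformly over $y\in A_t$;
\item eventually $F_t'\ge1+\epsilon_0$ within distance $\epsilon_0$ of $A_t$.
\end{itemize}
Each log-scale is updated by $y\mapsto F_t(y)+\ln\zeta_t$, where $F_t$ is increasing and $\zeta_t\to1$. If a log-scale is at distance at least $\epsilon\in(0,\epsilon_0]$ from $A_t$, its update is at distance at least $(1+\epsilon_0)\epsilon-o(1)$ from $A_{t+1}$. So for each $j$ the distance from $\ln s_j$ to $A_t$ either tends to zero or is eventually bounded away from zero. Call $j$ \emph{attached} in the first case and \emph{free} in the second. The weight of a free component tends to zero.

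For large $t$, a gap $y>0$ between two attached log-scales becomes at least $(1+\epsilon_0)\min(y,\epsilon_0/2)$ after one iteration. Such gaps are therefore eventually at least $\epsilon_0/2$. Since $A_t$ has fewer than $K$ points, some component is free.

\emph{Step 5: free components cannot persist.}
For constants $\alpha,s_0>0$ chosen below, define
\[
\Psi_t=\max_{j\text{ free}}\ \pi_j\min(1,s_j/s_0)^\alpha\in(0,1].
\]
We show that $\liminf\Psi_{t+1}/\Psi_t>1$, which is a contradiction. Take a subsequence that realizes the lower limit. We may assume that along it the maximizing index $j$ is fixed, $H_t\to H$ and $s_j\to s\in[0,\infty]$. By the choice of $j$, every free $k$ with $s_k\ge\min(s_j,s_0)$ has $\pi_k\le\pi_j$. Put $R=\min_{H\in\mathcal H}p^*(0)/p_H(0)$, so $R>1$.

\emph{Case $s=0$.} Pass to a further subsequence on which $u_k=\lim s_j/s_k\in[0,\infty]$ and $\lim\pi_ks_k^{-d/2}$ exist for all free $k$. By \eqref{e:tight} and the choice of $j$, the latter limit is at most $C\min(1,u_k^{d/2})$. Hence, for $r>0$,
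\[
p_t(s_jr)\to p_H(0)\{1+h(r)\},\qquad h(r)=\sum_{k:\,0<u_k<\infty}a_ke^{-u_kr/2},\qquad 0\le a_k\le C\min(1,u_k^{d/2}),
\]
where $C$ does not depend on $\alpha$ or $s_0$. Let $\chi\sim\chi^2_d$ and $q=1/(1+h)$. By dominated convergence,
\[
\frac{\pi_j^+}{\pi_j}\to\frac{p^*(0)}{p_H(0)}\,\E[q(\chi)],\qquad\frac{s_j^+}{s_j}\to m:=\frac{\E[\chi q(\chi)]}{d\,\E[q(\chi)]}.
\]
We have $q\ge c$, $q'\ge-ch'$ and $\E[(\chi-d)q(\chi)]=2\E[\chi q'(\chi)]$. Thus
\[
m-1\ge c\sum_ka_ku_k(1+u_k)^{-d/2-1},\qquad1-\E[q(\chi)]\le\sum_ka_k(1+u_k)^{-d/2}.
\]
Splitting the last sum at $u_k=\epsilon\in(0,1)$ gives $1-\E[q(\chi)]\le C_3\{\epsilon^{d/2}+(m-1)/\epsilon\}$. Fix $\epsilon$ with $R(1-2C_3\epsilon^{d/2})>1$. If $m-1\le\epsilon^{1+d/2}$, then $R\,\E[q(\chi)]>1$. Otherwise $R\,\E[q(\chi)]m^\alpha\ge c(1+\epsilon^{1+d/2})^\alpha$, and we fix $\alpha$ so that this exceeds $1$. Either way, the lower limit exceeds $1$.

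\emph{Case $0<s<\infty$.} Since $j$ is free, $s\notin\supp H$. Fatou's lemma gives $\liminf\pi_j^+/\pi_j\ge D_H(s)>1$, and \eqref{e:slow} gives $\liminf s_j^+\ge s/(1+C_1s)$. Take $s_0$ smaller than $1/(2C_1)$ and than every atom of $H^*$. If $s>2s_0$, then eventually $s_j^+>s_0$, and we are done. If $s\le2s_0$, the lower limit is at least
\[
D_H(s)(1+2C_1s_0)^{-\alpha}\ge R\,\frac{\E[p^*(2s_0\chi)]}{p^*(0)}\,(1+2C_1s_0)^{-\alpha}.
\]
We fix $s_0$ so small that this exceeds $1$.

\emph{Case $s=\infty$.} Eventually $s_j^+>s_0$ by \eqref{e:slow}. Choose $\max\supp H<s'<s''<\max\supp H^*$. The attached components and those with $s_k\le s_0$ contribute at most $Ce^{-r/(2s')}$ to $p_t(r)$. The others contribute at most $C\pi_j\le Ce^{-s_j/C}$. As $\B_t\to\mathbf 0$ and $\bSigma_t\to\bI$, the true density is eventually at least $ce^{-r/(2s'')}$. Integrating over $\sqrt{s_j}\le r\le2\sqrt{s_j}$ gives
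\[
\pi_j^+/\pi_j=D_t(s_j)\ge c\,s_j^{-d/2}e^{c\sqrt{s_j}}\to\infty .
\]

The choices of $\alpha$ and $s_0$ do not depend on the subsequence, so the proof is complete. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:sample}.}
A directional derivative of the density at $\btheta^*$ has the form $\sum_jP_j(\Y,\x)e^{-|\Y|^2/(2s_j^*)}$, with $P_j$ quadratic in $\Y$. The scales are distinct, so it vanishes only if every $P_j$ does. Then the derivatives of $s_j\bSigma$, $\B^\top\x$ and $\pi_j$ all vanish. Thus $\mathcal I$ is nonsingular.

Let $T:\Theta\to\Theta$ be the population ECM map, which is smooth, and let $\tilde\btheta$ be the result of its first CM-step. The derivatives of $Q(\cdot\mid\btheta)$ in the weights and scales vanish at $\tilde\btheta$, and those in $(\B,\bSigma)$ vanish at $T\btheta$. Near $\btheta^*$, \eqref{e:g1} and \eqref{e:g2} therefore give
\[
\ell(T\btheta)-\ell(\btheta)\ge c\big(|\tilde\btheta-\btheta|^2+|T\btheta-\tilde\btheta|^2\big)\ge c|\nabla\ell(\btheta)|^2\ge c\{\ell(\btheta^*)-\ell(\btheta)\}.
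\]
Expanding to second order shows that $T'(\btheta^*)$ is a strict contraction in the norm defined by $\mathcal I$. So $T'$ is uniformly contracting on a small closed ball $V$ around $\btheta^*$ in this norm. By Theorem~\ref{t:pop}, continuity and compactness, some power $T^{t_0}$ maps $\Theta_0$ into the interior of $V$.

On compact subsets of $\Theta$, the integrands in $T$ and their derivatives are bounded by a polynomial in $|\Y|$. By the uniform law of large numbers, the sample map $T_n$ and its derivative converge to $T$ and $T'$ locally uniformly, almost surely. So eventually $T_n^{t_0}(\Theta_0)\subset V$, and $T_n$ maps $V$ into itself with a contraction factor $q<1$ that does not depend on $n$. Its fixed point $\widehat\btheta_n$ tends to $\btheta^*$. It solves the likelihood equations, because neither CM-step raises $Q$ there. The usual Taylor expansion of the score gives the limit distribution. \qed

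\section*{Appendix B}

By equivariance we take $\bbeta^*=\mathbf 0$ and $\sigma^*=1$, so $\tau^*=\rho^*$. Write $u=\eta Y-\x^\top\m$, where now $\eta=1/\sigma$ and $\m=\bbeta/\sigma$.\begin{lemma}\label{l:compact}
In the SLn model each set $\{\ell\ge-C\}$ is compact. These sets lie in a common compact set for all designs in $\mathcal D(L)$ and $|\rho^*|\le1/2$. Every limit point of the ECM iterates is stationary.
\end{lemma}
\begin{proof}
Since $\ln\Phi(a)\le-a_-^2/2$,
\[
\ell\le\E_1[1]\ln\eta-\tfrac12\big(\E_1[u^2]+\E_1[a_-^2]+\E_0[g_+^2]\big).
\]
As $\E_1[u^2]\ge c(\eta^2+|\m|^2)$, a lower bound on $\ell$ bounds $\eta$, $1/\eta$, $\m$ and all three expectations. The inequality $g_-\le a_-+|u|$ then bounds $\bgamma$. Finally, $\E_1[a_-^2]=\kappa^2\E_1[(g+\rho u)_-^2]$. For $|\rho|\ge1/2$ the last expectation is bounded below, because the observed $Y$ has a positive density on $\mathbb R$. So $\kappa$ is bounded.

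The ECM map is continuous, so it cannot raise $\ell$ at a limit point. No CM-step raises $Q$ there, and hence $\nabla\ell=\mathbf 0$.
\end{proof}

Proposition~\ref{p:orth} shows that $\psi-\psi^*$ is orthogonal to $\psi-Y$. Every stationary point therefore satisfies
\begin{equation}\label{e:pyth}
\E_1[(\psi-Y)^2]+\E_1[(\psi-\psi^*)^2]=\E_1[(\psi^*-Y)^2]=b^{*2}\,\E_1[\lambda(a^*)^2].
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{t:all}(i).}
If $b^*=0$, then \eqref{e:pyth} gives $\psi=Y$. Since $\lambda$ is not affine, $b=0$, and then $\eta=1$ and $\m=\mathbf 0$. At $b=0$ the equation for $\bgamma$ is the probit equation, whose only root is $\bgamma^*$ by strict concavity. Convergence follows from Lemma~\ref{l:compact}. \qed

\begin{lemma}\label{l:local}
As $\rho^*\to0$, the distance from $\btheta^*$ to the farthest stationary point tends to zero, uniformly over $\mathcal D(L)$.
\end{lemma}
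\begin{proof}
Take any sequence of designs and stationary points with $\rho^*\to0$. By \eqref{e:pyth}, $\E_1[(\psi-Y)^2]\to0$. Differentiating \eqref{e:lik} in the common scale of $(\eta,\m)$, in $b$ and in $\bgamma$ gives
\begin{equation}\label{e:score}
\E_1[u^2-bu\lambda(a)]=\E_1[1],\qquad\E_1[(u+\rho g)\lambda(a)]=0,\qquad\kappa\E_1[\lambda(a)\w]=\E_0[\lambda(-g)\w].
\end{equation}
With $A=\E_0[g\lambda(-g)]$, these imply
\[
\E_1[u^2]+\rho^2A=\E_1[1],\qquad\E_1[a\lambda(a)]=A/\kappa^2 .
\]

Suppose that $\kappa\to\infty$ along a subsequence. We have $g\lambda(-g)\ge g_+^2-C$ and $a\lambda(a)\le C-a_-^2$. The last display thus bounds $\E_1[u^2]$, $\E_0[g_+^2]$ and $\E_1[a_-^2]$. As in Lemma~\ref{l:compact}, $\eta$, $\m$ and $\bgamma$ are bounded. The intercept component of the last equation in \eqref{e:score} now gives $\kappa\E_1[\lambda(a)]\le C$. Since $\lambda(a)\ge\kappa(g+\rho u)_-$, we get $\E_1[(g+\rho u)_-]\to0$, which forces $\eta\to0$. But then
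\[
\E_1|\psi|\le\eta\{\E_1|u|+\kappa\E_1[\lambda(a)]\}\to0,
\]
contrary to $\E_1[(\psi-Y)^2]\to0$.

So $\kappa$ is bounded. For fixed $b$, $\ell$ is concave in $(\eta,\m,\bgamma)$, as observed by \citet{olsen}. Its value at a stationary point is therefore at least its value at $(1,\mathbf 0,\mathbf 0)$, which is bounded below. By Lemma~\ref{l:compact}, every subsequence has a further one along which the parameters, $\bgamma^*$ and the covariate law converge. The limit is a stationary point for a model with $\rho^*=0$, so it is the truth by Theorem~\ref{t:all}(i).
\end{proof}

Given the covariates, the law of the observation is determined by $\tau$ and $\bxi=(g,\mu,v)$, with $\mu$ and $v$ as in \eqref{e:mv}. Let $k(\bxi,\tau;\bxi^*,\tau^*)$ be the KL divergence from the true to the fitted conditional law. It is smooth in all its arguments, because the derivatives of the log-densities grow polynomially and the densities have Gaussian tails.

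An observed outcome is distributed as $\mu+\tau V+\{v-\tau^2\mathrm{Var}(V)\}^{1/2}Z$, where $V$ is a centered truncated normal variable independent of $Z\sim\N(0,1)$. It follows that
\begin{equation}\label{e:flat}
\text{at fixed $\bxi$, the first two derivatives of the density in $\tau$ vanish at $\tau=0$.}
\end{equation}

\begin{lemma}\label{l:cell}
Put $h=|\tau|+|\tau^*|$, $\Delta=|\tau-\tau^*|$ and $\boldsymbol d=\bxi-\bxi^*$. Let $h\to0$, $\boldsymbol d\to\mathbf 0$ and $(\mu^*,v^*)\to(0,1)$. Uniformly for bounded $g^*$,
\[
\nabla_{\bxi}k=\boldsymbol W\boldsymbol d+o(|\boldsymbol d|)+O(h^2\Delta),\qquad\partial_\tau k=O(h^2|\boldsymbol d|+h^4\Delta),
\]
where $\boldsymbol W=\mathrm{diag}\big(\lambda(g^*)\lambda(-g^*),\,\Phi(g^*),\,\Phi(g^*)/2\big)$.
\end{lemma}
\begin{proof}
By \eqref{e:flat}, $\partial_\tau k=\tau^2k_1$ with $k_1$ smooth. By \eqref{e:flat} for the true density, the derivatives of $\nabla_{\bxi}k$ and $k_1$ in $\tau^*$ are $O(\tau^{*2})$. Replacing $\tau^*$ by $\tau$ therefore changes both by $O(h^2\Delta)$. When $\tau^*=\tau$, both vanish at $\boldsymbol d=\mathbf 0$. Expand them in $\boldsymbol d$, and note that $\boldsymbol W$ is the information for $\bxi$ at $(\mu,v,\tau)=(0,1,0)$.
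\end{proof}

Let $\lambda_\perp=\lambda(g^*)-\x^\top\bar{\boldsymbol c}$ and $\delta_\perp=\delta(g^*)-\bar\delta$ be the residuals that attain $J_1$ and $J_2$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:threshold}.}
All estimates are uniform over $\mathcal D(L)$. On this class $J_2\ge c$, since $\delta'<0$. For small $h$, $-\ell$ is uniformly strictly convex in $(\bbeta,\sigma^2,\bgamma)$ on a fixed small ball around the true value. At fixed $\tau$, its minimizer in the ball is smooth in $\tau$ and lies within $O(\Delta)$ of the center. Let $P(\tau)$ be the minimum. By Lemma~\ref{l:local}, for small $\rho_0$ every stationary point lies on this curve, with $h$ small and $P'(\tau)=0$. We claim that, as $h\to0$,
\begin{equation}\label{e:normal}
P'(\tau)=(\tau-\tau^*)\big\{J_1+J_2\,\tau(\tau+\tau^*)+o(J_1+h^2)\big\}.
\end{equation}

On the curve, the components of $\boldsymbol d$ are $d_g=\w^\top(\bgamma-\bgamma^*)$ and
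\[
d_\mu=\x^\top\boldsymbol c_1+(\tau-\tau^*)\lambda_\perp+O(h|d_g|),\qquad d_v=c_2-(\tau^2-\tau^{*2})\delta_\perp+O(h^2|d_g|),
\]
for some nonrandom $\boldsymbol c_1$ and $c_2$. Let $\|\cdot\|$ be the $L^2$ norm over the covariates. The derivative of $\bxi$ in $\bgamma$ is $(\w,\mathbf 0,\mathbf 0)+O(h)$, and its derivatives in $\bbeta$ and $\sigma^2$ are $(\mathbf 0,\x,\mathbf 0)$ and $(0,0,1)$. Insert Lemma~\ref{l:cell} into the three stationarity equations, and use $\E_1[\lambda_\perp\x]=\mathbf 0$ and $\E_1[\delta_\perp]=0$. This gives
\[
\|d_g\|+|\boldsymbol c_1|+|c_2|=o(\|\boldsymbol d\|)+O(h^2\Delta).
\]
Put $S=\sqrt{J_1}+h$, so that $h^2=o(S)$. It follows that, in $L^2$,
\[
\boldsymbol d=\big(0,\ (\tau-\tau^*)\lambda_\perp,\ -(\tau^2-\tau^{*2})\delta_\perp\big)+o(\Delta S).
\]

Since the other partial derivatives vanish on the curve, $P'$ is the derivative of $\E[k]$ in any direction with $\dot\tau=1$. Choose $\dot\bgamma=\mathbf 0$, $\dot\bbeta=-\bar{\boldsymbol c}$, and let $\sigma^2$ move at rate $2\tau\bar\delta$. Then $\dot\bxi=(0,\lambda_\perp,-2\tau\delta_\perp)+o(S)$ in $L^2$, and $\|\dot\bxi\|=O(S)$. By Lemma~\ref{l:cell},
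\[
P'(\tau)=\E[\dot\bxi^\top\boldsymbol W\boldsymbol d]+o(\Delta S^2)=(\tau-\tau^*)J_1+\tau(\tau^2-\tau^{*2})J_2+o(\Delta S^2),
\]
which is \eqref{e:normal}.

Under (i) we have $\tau^{*2}\le CJ_1$ and
\[
J_1+J_2\tau(\tau+\tau^*)\ge\varepsilon J_1/4+J_2(\tau+\tau^*/2)^2\ge c(J_1+h^2).
\]
So $P'$ vanishes only at $\tau^*$, and $\btheta^*$ is the only stationary point. Convergence follows from Lemma~\ref{l:compact}.

Under (ii) we may take $\tau^*>0$, by changing the sign of $Y$. Then $J_1=O(\tau^{*2})$, and \eqref{e:normal} gives $P'(-2\tau^*)<0<P'(-\tau^*/2)$. Consider the product of the closed ball with $[-2\tau^*,-\tau^*/2]$. The maximum of $\ell$ on this set is attained in its interior and exceeds all boundary values. It is a local maximum of the wrong sign. By Proposition~\ref{p:path}, the points of the set at which $\ell$ exceeds all boundary values form a sign trap. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:all}(ii).}
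Since $\lambda(g^*)$ is linear in $\x$, the maximum of $\ell$ on $\{\rho=0\}$ is attained at $\bgamma=\bgamma^*$, $\mu=\mu^*$ and $\sigma^2=\bar v:=1-\tau^{*2}\bar\delta$. Now vary $\tau$, keep $\bgamma=\bgamma^*$, adjust $\bbeta$ so that $\mu=\mu^*$, and set $\sigma^2=\bar v+\tau^2\bar\delta$. Then $v=\bar v-\tau^2\delta_\perp$ and $v^*=\bar v-\tau^{*2}\delta_\perp$. By \eqref{e:flat}, up to a constant and an error $O(|\tau|^3)$, $\ell$ equals $-\E_1[\ln v+v^*/v]/2$. So $\ell$ increases by
\[
\frac{\tau^{*2}J_2}{2\bar v^2}\,\tau^2+O(|\tau|^3),
\]
which is positive for small $\tau$ of either sign. By Lemma~\ref{l:compact}, $\ell$ attains its maximum on $\{\rho\rho^*\le0\}$, and this must happen at $\rho\ne0$. By Proposition~\ref{p:path}, the set $\{\rho\rho^*<0,\ \ell>\max_{\rho=0}\ell\}$ is a sign trap. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:all}(iii).}
After an affine change that preserves the spans of $\x$ and $\w$, the vector $(\X,\Z,Y)$ is standard normal before selection. The expectation $\E_1$ weights its law by $\Phi(a^*)$.

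Take a stationary point. If $b=0$, then $\bgamma=\bgamma^*$, $\bbeta$ is the least squares coefficient, and $\partial_b\ell=\E_1[\lambda(g^*)u]=\eta\tau^*J_1$. This is nonzero because $\lambda$ is not affine. Hence $b\ne0$.

Let $\Pi$ denote the residual from projection on $(\x,Y)$ under $\E_1$. Proposition~\ref{p:orth} gives $\E_1[\Pi\psi\,\Pi\psi^*]=\E_1[(\Pi\psi)^2]>0$, that is,
\begin{equation}\label{e:sign}
bb^*\,\E_1[\lambda(a)\,\Pi\lambda(a^*)]>0 .
\end{equation}
It suffices to show that the expectation in \eqref{e:sign} is nonnegative.

After selection, the component of $(\X,\Z,Y)$ orthogonal to the gradient of $a^*$ is still normal and independent of $a^*$. Hence the projection of $\lambda(a^*)$ on $(\w,Y)$ has the form $c_1-c_2a^*$, with $c_2>0$ because $\lambda$ decreases. The residual $q(a^*)$ is strictly convex and orthogonal to $1$ and $a^*$. It is therefore negative between two roots and positive outside them. The conditional mean of $\lambda(a)$ given $a^*$ and selection is also convex. After subtracting its chord through the two roots, it has weakly the same sign as $q$. Thus
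\begin{equation}\label{e:conv}
\E_1[\lambda(a)q(a^*)]\ge0 .
\end{equation}
If $\Z$ is absent, then $\Pi\lambda(a^*)=q$, and \eqref{e:conv} is what we need.

In general, let $\bgamma_Z$ be the coefficient of $\Z$, and put $\boldsymbol n=\kappa^*\bgamma_Z^*$ and $T=\boldsymbol n^\top\Z-|\boldsymbol n|^2\lambda(a^*)$. Gaussian integration by parts gives $\E_1[FT]=\E_1[\boldsymbol n^\top\nabla_{\Z}F]$, so $\Pi T=T$. Since $\Pi\lambda(a^*)=q-c_2\Pi(\boldsymbol n^\top\Z)$, we obtain
\begin{equation}\label{e:instr}
(1+c_2|\boldsymbol n|^2)\,\Pi\lambda(a^*)=q-c_2T,\qquad\E_1[\lambda(a)T]=-\kappa\kappa^*\,\bgamma_Z^\top\bgamma_Z^*\,\E_1[\delta(a)].
\end{equation}
Integrating by parts in the $\Z$-component of the last equation of \eqref{e:score} gives
\[
\big\{\kappa^2\E_1[\delta(a)]+\E_0[\delta(-g)]\big\}\bgamma_Z=\big\{\kappa\kappa^*\E_1[\lambda(a)\lambda(a^*)]+\E_0[\lambda(-g)\lambda(-g^*)]\big\}\bgamma_Z^* .
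\]
So $\bgamma_Z^\top\bgamma_Z^*\ge0$. By \eqref{e:conv} and \eqref{e:instr}, the expectation in \eqref{e:sign} is nonnegative, and $bb^*>0$. The statement on the iterates follows from Lemma~\ref{l:compact}, whose proof also covers normal covariates. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:slcn}.}
Write $h=|\tau^*|$. Let $P_1$ be the SLn law obtained from the truth by setting $\nu_1=0$, with cell parameters $(g_i,\mu_i,v_i)$ for $X=i$. Let $P_0$ have the same cell parameters but normal observed outcomes. By \eqref{e:flat}, the true law is within $Ch^3+\nu_1^*$ of $P_0$ in total variation. Also $|v_1-v_0|=h^2|\delta(g_1)-\delta(g_0)|\ge ch^2$.

Suppose that an SLcn law with $\rho=0$ is within a small $\epsilon$ of $P_0$. Let $V$ be the variance of $\epsilon_1$ in the latent component of a unit. Given $V$, a unit in cell $i$ is selected with probability $\Phi(t_i/\sqrt V)$ for some $t_i$. Here $t_i>0$, since both response rates exceed $1/2$. Let $\mathrm M_i$ denote expectation over the selected units of cell $i$ under this law, and put $Z=e^{-V/2}$ and $z_i=e^{-v_i/2}$. Comparing the moduli of the characteristic functions at $1$ and $\sqrt2$ gives
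\[
\mathrm M_i[Z]=z_i+O(\epsilon),\qquad\mathrm M_i[Z^2]=z_i^2+O(\epsilon).
\]
Hence $\mathrm M_0[(Z-z_0)^2]=O(\epsilon)$.

The ratio $q(V)=\Phi(t_1/\sqrt V)/\Phi(t_0/\sqrt V)$ lies in $[1/2,2]$ and is Lipschitz in $\ln V$, uniformly in $t_0,t_1>0$. So $|q(V)-q(v_0)|\le C|Z-z_0|$. By the Cauchy--Schwarz inequality,
\[
\mathrm M_1[Z]-\mathrm M_0[Z]=\frac{\mathrm M_0[Zq]-\mathrm M_0[Z]\,\mathrm M_0[q]}{\mathrm M_0[q]}=O(\epsilon).
\]
Thus $\epsilon\ge ch^2$. For small $c_0$, Pinsker's inequality shows that every SLcn parameter with $\rho=0$ has KL divergence at least $c_1h^4$ from the truth, with $c_1>0$ independent of $c_0$.

Now take $\tau=-\tau^*$, keep $\sigma$, $\bgamma$, $\nu_1$ and $\nu_2$ at their true values, and choose $\bbeta$ with $\x^\top\bbeta=2\tau^*\lambda(g^*)$. The uninflated component then has the same $\bxi$ as $P_1$. Integrating the bound on $\partial_\tau k$ in Lemma~\ref{l:cell} shows that its divergence is $O(h^6)$. The parameters of the inflated component move by $O(h)$, so its divergence is $O(h^2)$. By joint convexity, the total divergence is at most $C(h^6+\nu_1^*h^2)$, which is less than $c_1h^4$ for small $c_0$.

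The open set $\{\rho\rho^*<0,\ \ell>\sup_{\rho=0}\ell\}$ is therefore nonempty. By Proposition~\ref{p:path}, it is a sign trap. \qed

\end{document}
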